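\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\mc}{m_{\mathrm{crit}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{Learning from Gradients on Rough Supports:\\
Minimax Rates without a Poincar\'e Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy gradients can bring the error of nonparametric regression down to the
parametric order. Existing results on this effect assume a regular input
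distribution, for which a Poincar\'e inequality holds. We determine what
gradients are worth when the inputs are only known to have a connected support
of dimension at most $\delta$, in the sense that balls of radius $r$ have mass
at least of order $r^\delta$. The data are $n$ values and $m$ gradients of a
function in a Mat\'ern space of index $\nu>3$, whose smoothness on the support
is $\sigma=\nu+\delta/2$. If $\sigma<\delta$, no number of gradients improves
the worst-case rate. If $\sigma>\delta$, the rate has three regimes, and it is
parametric exactly when
\[
m\gtrsim n^{1+\frac{(\delta-1)(\sigma+3)}{6(\sigma-\delta)}} .
\]
The upper bounds are attained by physics-informed kernel regression, which uses
no description of the support. The lower bounds match them, with no logarithmic
gap, whenever the ambient dimension exceeds $\delta+2$. The main tool is a sharp
$L^2$ form of the Morse--Sard theorem that replaces the Poincar\'e inequality.
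We apply the results to inputs collected along diffusion paths and on fractal
curves.
\end{abstract}

\section{Introduction}

Many scientific data sets record the gradient of an unknown function as well as
its values. A standard case is the fitting of a potential energy from energies
and forces. Gradients are useful because they can be integrated: they give the
difference between the values at distant inputs, so that all value observations
can be pooled to estimate one constant.

Brogat-Motte, Bona-Pellissier, Meanti and Rosasco~\cite{source} quantified this
effect for kernel methods. Under a capacity condition that involves the kernel,
the operator and the input distribution, their error bound decreases with the
number $m$ of differential observations until it saturates. For gradients, they
verify the condition when the inputs are uniform on a connected Lipschitz
domain, and the saturated rate is then parametric. The verification rests on the
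Poincar\'e inequality $\Var_\rho(u)\le C\|\nabla u\|_{L^2(\rho)}^2$.

Inputs seldom fill a domain. Molecular configurations, for instance, are often
collected along a stochastic trajectory. For value observations this causes no
difficulty, since one number, the intrinsic dimension, controls the
rate~\cite{kpotufe,hamm}. For gradients the situation is different, because
integration has to follow the support. Whitney~\cite{whitney} constructed a
function whose gradient vanishes on a connected set on which the function is
not constant. On such a set, even exact gradients do not determine differences
of values. This raises the question we study: which gains from gradient data
follow from the dimension and the connectedness of the support alone?

We make the following contributions.
\begin{itemize}
\item We prove that every distribution with a connected support of dimension at
most $\delta$ satisfies
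$\Var_\rho(u)\lesssim\|\nabla u\|_{L^2(\rho)}^{2\theta}\|u\|_\cH^{2-2\theta}$
once the smoothness exceeds $\delta$, and we find the best exponent $\theta$.
This verifies the capacity condition of~\cite{source} for all these
distributions.
\item We derive learning rates for the estimator of~\cite{source}, for all $n$
and $m$. The exponents depend only on the Mat\'ern index and on $\delta$.
\item We prove matching minimax lower bounds in ambient dimension
$d>\delta+2$. They locate the number of gradients at which the gain begins and
the number at which it saturates. They also reveal an obstruction that
smoothness does not remove: in the worst case the parametric rate needs at least
$n^{(\delta+5)/6}$ gradients, however large the Mat\'ern index is.
\item For supports that stay away from algebraic hypersurfaces we obtain a
better exponent. It gives the exact minimax rate for individual distributions,
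such as the natural measure on the von Koch curve.
\end{itemize}

\subsection{Related work}

\textbf{Settings.~~}
Regression with derivative data appears as Hermite learning~\cite{shi} and as
Sobolev training~\cite{czarnecki}. Hall and Yatchew~\cite{hall} showed that such
data can yield parametric rates on regular domains. The lower mass bound that we
use to measure dimension is common in geometric inference~\cite{chazal}.

\textbf{Methods.~~}
We analyze the physics-informed kernel (PIKS) estimator of~\cite{piks,source}
without modification. We pass from capacity to risk by the leave-one-out
argument of Mourtada and Rosasco~\cite{mourtada}.

\textbf{Theory.~~}
The closest work is~\cite{source}, which proves upper bounds and asks about
optimality. Minimax rates under an approximate physical law were obtained
afterwards, on Lipschitz domains in~\cite{doumeche} and under spectral conditions
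in~\cite{approx}. Saturation is discussed for active sampling in~\cite{apiks},
and Gaussian inputs in high dimension are treated in~\cite{fisher}. To our
knowledge, no rate for gradient data was known under conditions on dimension and
connectedness alone.

On the analytic side, Norton~\cite{norton} showed that a critical set whose
image has positive measure must have dimension at least the smoothness of the
function. This is the qualitative origin of our threshold $\sigma=\delta$.
Yomdin~\cite{yomdin,yomdincomte} made the Morse--Sard theorem quantitative for
gradients that are \emph{uniformly} small, and his method was carried to Sobolev
functions in~\cite{bkk}. We use his estimate for polynomials. Noisy data control
the gradient only in $L^2(\rho)$, and this changes both the proof and the
exponent. Our inequality has the form of a weak Poincar\'e
inequality~\cite{rockner}, with a smoothness norm as the weak term. Our lower
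bounds start from the observation of Haj\l asz~\cite{hajlasz} that Whitney's
example can be built on the curves of Assouad~\cite{assouad}.

\section{Kernel regression with gradient data}

\subsection{Problem setup}

Let $\rho$ be a probability measure on $\R^d$ with support $K$, and write
$\|\cdot\|_\rho$ for the norm of $L^2(\rho)$. We observe
\[
y_i=u^*(x_i)+\varepsilon_i\quad(1\le i\le n),\qquad
d_j=\nabla u^*(z_j)+\xi_j\quad(1\le j\le m),
\]
where all the $x_i$ and $z_j$ are independent with law $\rho$. The risk of an
estimator is $\E\|\hat u-u^*\|_\rho^2$. Our rates are for this squared error, so
the parametric rate is $1/n$.

\subsection{The estimator}

Let $\cH=H^s(\R^d)$. This is the reproducing kernel Hilbert space of a Mat\'ern
kernel of index $\nu=s-d/2$, with feature map $\phi$. The PIKS estimator is
\begin{equation}\label{eq:piks}
\hat u=\operatorname*{argmin}_{u\in\cH}\
\frac1n\sum_{i=1}^n(u(x_i)-y_i)^2
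+\frac\gamma m\sum_{j=1}^m|\nabla u(z_j)-d_j|^2+\lambda\|u\|_\cH^2 .
\end{equation}
It is computed by solving a linear system of size $n+md$. The covariance
operators $\Sigma$ and $\Sigma_D$ on $\cH$ are defined by
$\langle u,\Sigma u\rangle=\|u\|_\rho^2$ and
$\langle u,\Sigma_Du\rangle=\|\nabla u\|_\rho^2$.

\section{Main results}

We state the assumptions, then the functional inequality, and then the upper and
lower bounds on the risk. Full proofs are in Appendix~\ref{app:proofs}.

\subsection{Assumptions}

Fix $\delta\ge1$ and $c_0\in(0,1]$.

\begin{assumption}[Connected support of dimension at most $\delta$]\label{as:geo}
The set $K$ is connected, has diameter at least $c_0$, and
$\rho(B(x,r))\ge c_0r^\delta$ for all $x\in K$ and $0<r\le1$.
\end{assumption}

The support need not be a manifold or contain any curve of finite length. The
measure need not have a density or be doubling.

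\begin{assumption}[Smoothness]\label{as:smooth}
The Mat\'ern index satisfies $\nu>3$.
\end{assumption}

\begin{assumption}[Target and noise]\label{as:noise}
We have $\|u^*\|_\cH\le1$. Given the inputs, the noise variables are independent
and centered, with $\E\varepsilon_i^2\le1$ and $\E\xi_j\xi_j^\top\preceq I$.
\end{assumption}

Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$
depend only on $d,s,\delta,c_0$. They hide no logarithms. We set
$\sigma=\nu+\delta/2$ and, when $\sigma>\delta$,
\begin{equation}\label{eq:theta}
\theta=\frac{6(\sigma-\delta)}{6(\sigma-\delta)+(\delta-1)(\sigma+3)}\in(0,1].
\end{equation}

\subsection{A Poincar\'e--Sard inequality}

\begin{theorem}[Poincar\'e--Sard inequality]\label{thm:ps}
Suppose that Assumptions~\ref{as:geo} and~\ref{as:smooth} hold and that
$\sigma>\delta$.
\begin{enumerate}
\item[(i)] Every $u\in\cH$ satisfies
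$\Var_\rho(u)\lesssim\|\nabla u\|_\rho^{2\theta}\,\|u\|_\cH^{2-2\theta}$.
\item[(ii)] For all $\ell\in(0,c_0]$ and $t>0$, there is a closed subspace of
$\cH$ of codimension $O(\ell^{-\delta})$ on which
\begin{equation}\label{eq:ps}
\|u\|_\rho^2\lesssim
\ell^{2\sigma}t^{\theta}\|u\|_\cH^2+\ell^2t^{\theta-1}\|\nabla u\|_\rho^2 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
On a small cube, $u$ is close to a polynomial. Its values at points with a small
gradient therefore lie in a bounded number of short intervals. The mass bound
provides such points close to every path that follows $K$, and the trapezoidal
rule bounds the jumps between the intervals. An induction over scales sums these
jumps without loss. The resulting clusters of values can be chosen independently
of $u$. They are the vertices of a connected graph, and we finish by summing
along a spanning tree.
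\end{proof}

\begin{corollary}[Capacity]\label{cor:cap}
Under the same assumptions, let $b=2\theta+2\sigma(1-\theta)$, and define
$\Sigma_2$ by $\langle u,\Sigma_2u\rangle=\Var_\rho(u)$. For all
$\lambda,\gamma>0$,
\[
\Tr\big(\Sigma_2(\Sigma_D+\lambda)^{-1}\big)\lesssim\lambda^{\theta-1},\qquad
\Tr\big(\Sigma(\Sigma+\gamma\Sigma_D+\lambda)^{-1}\big)
\lesssim1+(\gamma^\theta\lambda^{1-\theta})^{-\delta/b}.
\]
\end{corollary}

Since $\Sigma-\Sigma_2$ has rank one, the first bound is the capacity condition
of~\cite{source} with exponents $\alpha=0$ and $r=1-\theta$. The rates of that
paper would then saturate at $m\asymp n^{2/\theta}$. The second bound lowers this
threshold to its square root.

\subsection{Learning rates}

For $\sigma>\delta$, define
\[
m_0=n^{1-\frac2{2\sigma+\delta}},\qquad \mc=n^{1/\theta},\qquad
A=2\theta+(2\sigma+\delta)(1-\theta),
\]
and
\begin{equation}\label{eq:rate}
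\cR(n,m)=
\begin{cases}
n^{-\frac{2\sigma}{2\sigma+\delta}},& m\le m_0,\\[3pt]
n^{-1+\frac\delta A}\,m^{-\frac{\theta\delta}A},& m_0\le m\le\mc,\\[3pt]
n^{-1},& m\ge\mc .
\end{cases}
\end{equation}
For $\sigma<\delta$, set $\cR(n,m)=n^{-2\sigma/(2\sigma+\delta)}$ for every $m$.

\begin{theorem}[Rates for PIKS]\label{thm:upper}
Suppose that Assumptions~\ref{as:geo}--\ref{as:noise} hold and that
$\sigma\ne\delta$. For all $n,m\ge1$, the estimator~\eqref{eq:piks} with
$\gamma=m/n$ and $\lambda=\cR(n,m)$ satisfies
\[
\E\|\hat u-u^*\|_\rho^2\lesssim\cR(n,m).
\]
\end{theorem}

The choice $\gamma=m/n$ gives every scalar observation the same weight. When
$\sigma>\delta$, the three cases of~\eqref{eq:rate} read as follows.
\begin{itemize}
\item \emph{Value regime ($m\le m_0$).} The rate is that of regression with
smoothness $\sigma$ in dimension $\delta$.
\item \emph{Joint regime ($m_0\le m\le\mc$).} Gradients can be integrated
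accurately over parts of the support but not across all of it. The values
estimate $O(n\cR(n,m))$ remaining parameters.
\item \emph{Saturation ($m\ge\mc$).} A bounded number of parameters remain.
\end{itemize}

\subsection{Minimax lower bounds}

\begin{theorem}[Optimality]\label{thm:lower}
Let $\nu>3$, $\sigma\neq\delta$ and $d>\delta+2$. Let the noise be standard
Gaussian, and let $c_0$ be small enough in terms of $d,s,\delta$. For all
$n,m\ge1$,
\[
\sup_{\rho}\ \inf_{\hat u}\ \sup_{\|u^*\|_\cH\le1}
\E\|\hat u-u^*\|_\rho^2\gtrsim\cR(n,m),
\]
where $\rho$ ranges over the distributions satisfying Assumption~\ref{as:geo}
and $\hat u$ over all estimators, which may depend on $\rho$. If
$\sigma>\delta$, the exponent $\theta$ in Theorem~\ref{thm:ps}(i) cannot be
replaced by any $\theta'\in(\theta,1]$.
\end{theorem}

\begin{proof}[Sketch of proof]
The hard distributions live on two strands that wind around a fractal curve at a
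very small distance from each other. The mass lies almost entirely on one strand
at a time and alternates between them. We construct functions whose gradient is
zero on the heavy strand. Their value changes only along the light strand, which
is rarely sampled, and these changes accumulate along the curve.
\end{proof}

Thus $\cR(n,m)$ is the minimax rate. The exponent $1/\theta$ of the saturation
threshold decreases to $(\delta+5)/6$ as $\nu\to\infty$, and this limit exceeds
one for every $\delta>1$.

\section{Examples}

\subsection{Example 1: Inputs along a trajectory}

Let $(X_v)_{v\in[0,1]}$ be a nonconstant path in $\R^d$ that is H\"older
continuous with exponent $1/\delta$, and let $\rho$ be the law of $X_v$ at a
uniform time $v$. The path spends time at least of order $r^\delta$ in
$B(X_v,r)$. Hence Assumption~\ref{as:geo} holds, whatever its self-intersections.

For Lipschitz paths, $\delta=\theta=1$ and the risk is
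$O((nm)^{-1/2}+n^{-1})$. For a Brownian or overdamped Langevin path, almost
surely every $\delta>2$ is admissible. With the Mat\'ern kernel of index $7/2$,
we have $1/\theta\to3/2$ as $\delta\downarrow2$. Therefore $m\ge n^{3/2+\epsilon}$
noisy forces give the parametric rate for the energy along the path. This holds
in any ambient dimension, with a constant that depends on $d$, on $\epsilon$ and
on the path.

\subsection{Example 2: Non-flat supports and fractal curves}

Call $\rho$ \emph{non-flat} if there is a constant $C$ such that
\begin{equation}\label{eq:nonflat}
\sup_Bp^2\le\frac C{\rho(B)}\int_Bp^2\,d\rho
\end{equation}
for all balls $B$ centered on $K$ with radius at most $1$ and all polynomials $p$
of degree less than $s$. Conditions of this kind are classical for function
spaces on fractals~\cite{jonsson}. Call $\Gamma:[0,1]\to\R^d$ a
\emph{$\delta$-snowflake} if $|\Gamma(v)-\Gamma(v')|$ is comparable to
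$|v-v'|^{1/\delta}$. Its natural measure is the image of Lebesgue measure.

\begin{proposition}\label{prop:koch}
Let $\nu>1$ and $\sigma>\delta$, and replace $\theta$ everywhere by
\[
\theta_0=\frac{\sigma-\delta}{\sigma-1}.
\]
Then Theorem~\ref{thm:ps}, Corollary~\ref{cor:cap} and Theorem~\ref{thm:upper}
hold, without Assumption~\ref{as:smooth}, for every non-flat $\rho$ satisfying
Assumption~\ref{as:geo}. If $\rho$ is the natural measure of a
$\delta$-snowflake with $\delta>d-1$, then $\rho$ is non-flat, and the minimax
risk for this fixed $\rho$ under Gaussian noise is of order $\cR(n,m)$. The
constants may depend on $\rho$.
\end{proposition}

The von Koch curve is an example, with $d=2$ and $\delta=\log4/\log3$. With $m=n$,
the minimax rate on these curves is
\[
n^{-\frac{2(\sigma-1)}{2(\sigma-1)+(\delta-1)}} .
\]
This is the classical rate with the smoothness and the dimension both lowered by
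one.

\section{Conclusion and research directions}

A Poincar\'e inequality is not needed for gradients to remove the nonparametric
cost of regression. It is enough that the support be connected and that the
smoothness exceed its dimension. Roughness then determines how many gradients
are needed, and PIKS needs no more of them, in the worst case, than any other
method.

Some cases remain open. We have not determined the rate when $\sigma=\delta$, or
for general supports when $\nu\le3$. When $d\le\delta+2$ the upper bound holds,
but we do not know whether it is sharp. The hard distribution in
Theorem~\ref{thm:lower} depends on $n$ and $m$, and exact rates for other fixed
supports, such as the Sierpi\'nski carpet, are unknown to us. It would also be
useful to treat Hessian data and to choose $\lambda$ without knowing $\delta$.

\appendix

\section{Proofs}\label{app:proofs}

Sections~\ref{app:tools}--\ref{app:global} prove Theorem~\ref{thm:ps}.
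Section~\ref{app:upper} deduces the upper bounds, and Section~\ref{app:lower}
proves the lower bounds. By a packing argument, Assumption~\ref{as:geo} implies
that $K$ is compact and that, for $r\le1$, only $O(r^{-\delta})$ cubes of the
grid of side $r$ lie within distance $O(r)$ of $K$.

\subsection{Local tools}\label{app:tools}

For a cube $R$ of side $r$, let $|u|_R$ be the $H^s$ seminorm on $R$, of
Slobodeckij type if $s$ is not an integer. It increases with $R$, and
$\sum_R|u|_R^2\lesssim\|u\|_\cH^2$ for any family of cubes with bounded overlap.
The Bramble--Hilbert lemma~\cite{dupont}, Sobolev embedding and scaling give a
polynomial $p_R$ of degree less than $s$, linear and continuous in $u$, such that
\begin{equation}\label{eq:bh}
\sup_R|\nabla^j(u-p_R)|\lesssim r^{\nu-j}|u|_R\qquad(0\le j<\nu).
\end{equation}
If $|\nabla^3u|\le\Lambda$ on the segment $[a,a']$, the trapezoidal rule gives
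\begin{equation}\label{eq:trap}
|u(a)-u(a')|\le\tfrac12|a-a'|\big(|\nabla u(a)|+|\nabla u(a')|\big)
+\tfrac1{12}\Lambda|a-a'|^3 .
\end{equation}
We use the following theorem of Yomdin~\cite{yomdin}, see also
\cite[Chapter~1]{yomdincomte}. \emph{Let $p$ be a polynomial on $\R^d$, $B$ a
ball of radius $r$ and $g\ge0$. Then $p(\{x\in B:|\nabla p(x)|\le g\})$ is
covered by $C_0$ intervals of length $gr$, where $C_0$ depends only on $d$ and
on the degree of $p$.} We fix $C_0$ for degrees less than $s$.

\begin{lemma}[Near-critical values]\label{lem:sard}
For a cube $R$ of side $r$ and $g\ge0$, the set
$u(\{x\in R:|\nabla u(x)|\le g\})$ is covered by $C_0$ intervals of length
$O(rg+r^\nu|u|_R)$.
\end{lemma}

\begin{proof}
At these points $|\nabla p_R|\le g+O(r^{\nu-1}|u|_R)$. Apply Yomdin's theorem to
$p_R$, and enlarge each interval by $\sup_R|u-p_R|$ on both sides.
\end{proof}

\begin{lemma}[Removing directions]\label{lem:remove}
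Let $0\le j<\nu$ and $J\ge1$, and let $\mu$ be a finite measure carried by $O(J)$
cubes of side $r$. On a closed subspace of codimension $O(J)$,
\[
\int|\nabla^ju|^2\,d\mu\lesssim\frac{\mu(\R^d)}J\,r^{2(\nu-j)}\|u\|_\cH^2 .
\]
\end{lemma}

\begin{proof}
Impose $p_R=0$ for each of the cubes. On the resulting subspace,
$|\nabla^ju|\lesssim r^{\nu-j}\|u\|_\cH$ at every point of the cubes. Hence
$\nabla^j$, as a map from this subspace to $L^2(\mu)$, has squared
Hilbert--Schmidt norm $O(\mu(\R^d)r^{2(\nu-j)})$. Pass to the orthogonal
complement of its $\lceil J\rceil$ leading singular vectors.
\end{proof}

Taking $\mu=\rho$, $j=0$, $r=\ell$ and $J=\ell^{-\delta}$, we obtain
\begin{equation}\label{eq:values}
\|u\|_\rho^2\lesssim\ell^{2\sigma}\|u\|_\cH^2
\quad\text{on a closed subspace of codimension }O(\ell^{-\delta}).
\end{equation}

\subsection{Values along a path}

Fix two scales $0<w\le h\le c_0$. Let $Q$ be a half-open cube of the grid of side
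$h$ that meets $K$, and let $Q^*$ be the concentric cube of side $10h$. Put
\[
\Lambda_Q=\sup_{Q^*}|\nabla^3u|,\qquad \eta_Q^2=\int_{Q^*}|\nabla u|^2\,d\rho,
\]
and define the seminorm
\[
N_Q(u)=h^\nu|u|_{Q^*}+w^3\Lambda_Q+h^{1/2}w^{(1-\delta)/2}\eta_Q .
\]

\begin{lemma}[Reaching a near-critical point]\label{lem:path}
For every $u\in\cH$ and $x\in K\cap Q$, there is a point $c_x\in Q^*$ such that
$h|\nabla u(c_x)|\lesssim N_Q(u)$ and
\[
|u(a)-u(c_x)|\lesssim w|\nabla u(a)|+N_Q(u)\qquad\text{whenever }|a-x|\le w .
\]
\end{lemma}

\begin{proof}
Fix $L\ge2$ such that $(C_0+2)L^{-3/(\delta+5)}\le1/2$, and set
\[
h_j=hL^{-j},\qquad w_j=wL^{-j/(\delta+5)},\qquad T_j=L^{-3j/(\delta+5)}N_Q(u).
\]
These exponents ensure that
\begin{equation}\label{eq:Tj}
h_j^\nu|u|_{Q^*}+w_j^3\Lambda_Q+h_j^{1/2}w_j^{(1-\delta)/2}\eta_Q\le T_j .
\end{equation}
Let $j_*$ be the last index with $w_j\le h_j$. The open
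$w_{j_*}/4$-neighborhood of $K$ is path connected, and $K$ has diameter at least
$h$. So the neighborhood contains a path that starts at $x$ and whose image
$\Gamma_0$ has diameter $h$. For $0\le j\le j_*$, a \emph{$j$-arc} is the image of
a continuous path in $\Gamma_0$ that has diameter exactly $h_j$. All the points,
balls and cubes used below lie in $Q^*$.

\emph{Step 1: anchors.} Every $j$-arc contains points at distances
$0,w_j,2w_j,\dots,\lfloor h_j/w_j\rfloor w_j$ from one of its points. The open
balls of radius $w_j/2$ around them are disjoint, and each contains a ball of
radius $w_j/4$ centered on $K$. Their union has mass $\gtrsim h_jw_j^{\delta-1}$.
By averaging and~\eqref{eq:Tj}, there is a point $c$ within distance $w_j$ of the
arc such that
\begin{equation}\label{eq:anchor}
h_j|\nabla u(c)|\lesssim T_j .
\end{equation}
We call $c$ an anchor of the arc. Define
$\Phi(a,r)=4Lr|\nabla u(a)|+(4Lr)^3\Lambda_Q$. Since $w_j\le h_j$, an anchor
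satisfies $\Phi(c,w_j)\lesssim T_j$.

\emph{Step 2: the claim.} We show that there is a constant $B$ with the following
property. Let $\Gamma,\Gamma'$ be two intersecting $j$-arcs, possibly equal. Let
$r,r'\in[w_j,h_j]$, and let $a,a'$ be points within distances $r,r'$ of
$\Gamma,\Gamma'$ respectively. Then
\begin{equation}\label{eq:claim}
|u(a)-u(a')|\le\Phi(a,r)+\Phi(a',r')+BT_j .
\end{equation}
We use downward induction on $j$. For $j=j_*$ we have $h_j\le Lw_j$. Hence
$|a-a'|\le4h_j\le4L\min(r,r')$, and~\eqref{eq:claim} follows
from~\eqref{eq:trap}.

\emph{Step 3: the induction.} Let $j<j_*$. In this step the implied constants do
not depend on $B$. Take a path with image $\Gamma\cup\Gamma'$ that starts within
distance $r$ of $a$ and ends within distance $r'$ of $a'$. Cut it each time the
current piece reaches diameter $h_{j+1}$, and extend the last piece backwards to
this diameter. By uniform continuity we get finitely many $(j+1)$-arcs, and
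consecutive ones intersect. Let $c_1,\dots,c_k$ be anchors of these arcs.

The induction hypothesis gives
$|u(c_i)-u(c_{i+1})|\le\Delta:=BT_{j+1}+O(T_j)$. The anchors lie in a cube of
side $4h_j$, and $h_j|\nabla u(c_i)|\lesssim T_j$. By Lemma~\ref{lem:sard}, the
numbers $u(c_i)$ lie in $C_0$ intervals of length $O(T_j)$. When enlarged by
$\Delta/2$ on both sides, these intervals cover the segment between $u(c_1)$ and
$u(c_k)$. Therefore, whatever the value of $k$,
\[
|u(c_1)-u(c_k)|\le C_0BT_{j+1}+O(T_j).
\]
At the first end of the path we have
\[
|u(a)-u(c_1)|\le\Phi(a,r)+BT_{j+1}+O(T_j).
\]
Indeed, if $r\le h_{j+1}$, this follows from the induction hypothesis. If
$r>h_{j+1}$, then $|a-c_1|\le3r\le3h_j$, and it follows from~\eqref{eq:trap}
and~\eqref{eq:anchor}. The other end is treated in the same way. Adding the three
bounds and using the choice of $L$, we obtain
\[
|u(a)-u(a')|\le\Phi(a,r)+\Phi(a',r')+\tfrac12BT_j+O(T_j).
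\]
This proves~\eqref{eq:claim} for $B$ large enough.

\emph{Conclusion.} Let $c_x$ be an anchor of $\Gamma_0$, and
apply~\eqref{eq:claim} with $j=0$ and $r=r'=w$.
\end{proof}

\subsection{Clusters that do not depend on the function}

Let $X$ be a maximal subset of $K$ with pairwise distances at least $w$, and let
$(V_x)_{x\in X}$ be a measurable nearest-point partition of $K$. Then
$V_x\subset B(x,w)$ and $\rho(V_x)\gtrsim w^\delta$. Write $\bar u_x$ for the
$\rho$-average of $u$ on $V_x$. Call $x,x'\in X$ \emph{neighbors} if
$|x-x'|\le2w$. Since $K$ is connected, so is the neighbor graph.

\begin{lemma}[Clusters]\label{lem:clusters}
The set $X\cap Q$ can be split into at most $C_0$ clusters such that the
following hold for all $u\in\cH$ and $x\in X\cap Q$.
\begin{enumerate}
\item[(a)] $|u(a)-\bar u_x|\lesssim w|\nabla u(a)|+N_Q(u)$ for $a\in V_x$.
\item[(b)] $|\bar u_x-\bar u_{x'}|\lesssim N_Q(u)$ if $x'$ is a neighbor of $x$
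or is in the same cluster as $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
On any cell contained in $Q^*$, the average of $w|\nabla u|$ is
$O(w^{1-\delta/2}\eta_Q)=O(N_Q(u))$, by the Cauchy--Schwarz inequality. Averaging
\eqref{eq:trap} over $V_x\times V_{x'}$ proves (b) for neighbors. Averaging
Lemma~\ref{lem:path} over $V_x$ gives $|\bar u_x-u(c_x)|\lesssim N_Q(u)$, which
proves (a). Together with Lemma~\ref{lem:sard} on $Q^*$, it also shows that the
numbers $\bar u_x$, $x\in X\cap Q$, lie in $C_0$ intervals of length
$C_1N_Q(u)$, for some constant $C_1$.

Consider the pseudometric
$\mathsf d(x,x')=\sup\{|\bar u_x-\bar u_{x'}|:N_Q(u)\le1\}$ on $X\cap Q$, which
may take the value $\infty$. Let $P=\binom{C_0+1}2$ and $D=2C_1P^2$. Suppose that
$C_0+1$ points have pairwise $\mathsf d$-distances greater than $D$. For each of
the $P$ pairs, choose a function $u_i$ with $N_Q(u_i)\le1$ whose two averages
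differ by more than $D$. Let $u=\sum_it_iu_i$, with the $t_i$ independent and
uniform on $[-1,1]$. Then $N_Q(u)\le P$. For a given pair, the two averages of
$u$ differ by at most $D/(2P)$ with probability at most $1/(2P)$, as one sees by
conditioning on the other coefficients. So for some choice of the $t_i$, all $P$
differences exceed $D/(2P)=C_1P$. This contradicts the covering by $C_0$
intervals.

Hence $X\cap Q$ is covered by at most $C_0$ closed $\mathsf d$-balls of radius
$D$. Assigning each point to one of them defines the clusters.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ps}}\label{app:global}

For $t>1$, part (ii) follows from~\eqref{eq:values}. For $t\le1$, define
$q\in(0,1]$ by $q^{2(\sigma-\delta)}=t^\theta$, and put
\begin{equation}\label{eq:scales}
h=\ell q,\qquad w=\ell q^{\sigma/3},\qquad J=\ell^{-\delta},\qquad M=q^{-\delta}.
\end{equation}
Then $w\le h$, and~\eqref{eq:theta} gives
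$q^{-(\delta-1)(\sigma+3)/3}=t^{\theta-1}$.

\emph{Step 1: the cluster graph.} Take the clusters of all the cubes $Q$ as
vertices, and join two of them if they contain neighbors. This graph is
connected, has bounded degree and has $O(h^{-\delta})$ vertices. For a vertex $v$
in the cube $Q$, put $S_v=\bigcup_{x\in v}V_x$ and $N_v=N_Q(u)$, and put
$u_v=\bar u_x$ for a fixed $x\in v$. By Lemma~\ref{lem:clusters},
\begin{equation}\label{eq:graph}
|u_v-u_{v'}|\lesssim N_v+N_{v'}\ \text{ on edges},\qquad
|u-u_v|\lesssim w|\nabla u|+N_v\ \text{ on }S_v .
\end{equation}

\emph{Step 2: cutting a spanning tree.} Give $v$ the weight
$\rho(S_v)+h^\delta$. The total weight is $O(1)$. Process a rooted spanning tree
from the leaves upwards. Whenever the remaining subtree of a vertex has weight at
least $1/J$, mark the vertex and set this subtree aside. Mark the root as well.
There are $O(J)$ marked vertices. Each connected component of unmarked vertices
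in the tree has weight less than $1/J$. It therefore has mass at most $1/J$ and
at most $M$ vertices, and it hangs from a marked vertex.

Impose $u_v=0$ at the marked vertices. On the cells of an unmarked component,
\eqref{eq:graph} and the Cauchy--Schwarz inequality give
$u^2\lesssim w^2|\nabla u|^2+M\sum_vN_v^2$, where the sum runs over the component
and its marked parent. Each parent is used a bounded number of times. The sets
$S_v$ of the marked vertices lie in $O(J)$ cubes of side $h$. By
Lemma~\ref{lem:remove}, after $O(J)$ further conditions they contribute
$O(J^{-1}h^{2\nu}\|u\|_\cH^2)$ to $\|u\|_\rho^2$. Summing, and using the bounded
overlap of the cubes $Q^*$,
\begin{equation}\label{eq:sum}
\|u\|_\rho^2\lesssim w^2\|\nabla u\|_\rho^2
+\frac MJ\Big(h^{2\nu}\|u\|_\cH^2+w^6\sum_Q\Lambda_Q^2
+hw^{1-\delta}\|\nabla u\|_\rho^2\Big).
\end{equation}

\emph{Step 3: third derivatives.} Place in each $Q^*$ a rescaled copy $Y_Q$ of a
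fixed finite set that determines polynomials of degree less than $s$.
By~\eqref{eq:bh} and the equivalence of norms on these polynomials,
\[
\Lambda_Q^2\lesssim\sum_{y\in Y_Q}|\nabla^3u(y)|^2+h^{2\nu-6}|u|_{Q^*}^2 .
\]
The sum of the counting measures of the $Y_Q$ has mass $O(MJ)$ and is carried by
$O(J)$ cubes of side $\ell$. Apply Lemma~\ref{lem:remove} with $j=3$, and recall
that $\nu>3$ and $h\le\ell$. After $O(J)$ further conditions,
$\sum_Q\Lambda_Q^2\lesssim M\ell^{2\nu-6}\|u\|_\cH^2$.

\emph{Conclusion.} By~\eqref{eq:scales},
\[
\frac MJh^{2\nu}=\frac{M^2}Jw^6\ell^{2\nu-6}=\ell^{2\sigma}t^\theta,\qquad
w^2\le\frac MJhw^{1-\delta}=\ell^2t^{\theta-1}.
\]
Substituting in~\eqref{eq:sum} proves (ii).

For (i), take $\ell=c_0$ and impose no conditions. For a fixed vertex $v_0$,
\eqref{eq:graph} gives
\[
\|u-u_{v_0}\|_\rho^2\lesssim w^2\|\nabla u\|_\rho^2+h^{-\delta}\sum_vN_v^2 .
\]
Since $\Lambda_Q\lesssim\|u\|_\cH$, the same computation gives
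$\Var_\rho(u)\lesssim t^\theta\|u\|_\cH^2+t^{\theta-1}\|\nabla u\|_\rho^2$ for
$t\le1$. This is also true for $t>1$. Minimizing over $t$ proves (i). \qed

\subsection{Capacity and learning rates}\label{app:upper}

\begin{proof}[Proof of Corollary~\ref{cor:cap}]
Let $\tau>0$. With $t=\tau\ell^{2-2\sigma}$, inequality~\eqref{eq:ps} becomes
\[
\|u\|_\rho^2\lesssim\ell^b\tau^{\theta-1}
\big(\|\nabla u\|_\rho^2+\tau\|u\|_\cH^2\big).
\]
Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of
$(\Sigma_D+\tau)^{-1/2}\Sigma(\Sigma_D+\tau)^{-1/2}$. By the min--max principle,
$\mu_j\lesssim\tau^{\theta-1}j^{-b/\delta}$ for all $j$ larger than a constant.
Since $\sigma\ge3$, we have $\theta\le(\sigma-\delta)/(\sigma-1)$, and so
$b\ge2\delta$.

With $\tau=\lambda/\gamma$, the second trace equals
$\sum_j\mu_j/(\mu_j+\gamma)\lesssim1+(\tau^{\theta-1}/\gamma)^{\delta/b}$, as
claimed. For the first trace, take $\tau=\lambda$. When $\Sigma$ is replaced by
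$\Sigma_2\preceq\Sigma$, the $j$-th eigenvalue is at most $\mu_j$. It is also
$O(\tau^{\theta-1})$ by Theorem~\ref{thm:ps}(i). Summing over $j$ finishes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $N=n\lambda\ge1$, and let $\widehat\Sigma_D$ be the empirical version of
$\Sigma_D$.

\emph{Step 1: leaving one point out.} We follow~\cite{mourtada} and condition on
the $z_j$. Let $x_{n+1}\sim\rho$ be the test point, and set
\[
f=\phi(x_{n+1}),\quad S_k=\sum_{i\le k}\phi(x_i)\otimes\phi(x_i),\quad
G=m\widehat\Sigma_D+NI,\quad T_k=S_k+G .
\]
Then $\hat u-u^*=T_n^{-1}(\zeta-Nu^*)$, where, given the inputs, $\zeta$ is
centered with covariance at most $T_n$. The mean squared error at $x_{n+1}$ over
the noise is thus at most
$\langle f,T_n^{-1}f\rangle+N^2\langle T_n^{-1}f,u^*\rangle^2$. We have
\[
T_n^{-1}f=(1+\langle f,T_n^{-1}f\rangle)\,T_{n+1}^{-1}f,\qquad
\langle f,T_n^{-1}f\rangle\le\|f\|_\cH^2/N\lesssim1 .
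\]
So we may replace $T_n$ by $T_{n+1}$ at the cost of a constant. By
exchangeability of $x_1,\dots,x_{n+1}$, the risk is at most a constant times
\[
\frac1{n+1}\,\E\Big[\Tr(S_{n+1}T_{n+1}^{-1})
+N^2\langle u^*,T_{n+1}^{-1}S_{n+1}T_{n+1}^{-1}u^*\rangle\Big].
\]
The second term in the bracket is at most $N$. The map
$S\mapsto\Tr(S(S+G)^{-1})$ is concave, so Jensen's inequality gives
\begin{equation}\label{eq:loo}
\E\|\hat u-u^*\|_\rho^2\lesssim
\lambda+\frac1n\E\Tr\big(\Sigma(\Sigma+\gamma\widehat\Sigma_D+\lambda)^{-1}\big).
\end{equation}

\emph{Step 2: the value regime.} By~\eqref{eq:values}, the eigenvalues of
$\Sigma$ are $O(j^{-2\sigma/\delta})$. As $2\sigma>\delta$, the trace
in~\eqref{eq:loo} is always $O(\lambda^{-\delta/(2\sigma)})$. This proves the
theorem if $\sigma<\delta$ or $m\le m_0$. From now on $\sigma>\delta$ and
$m\ge m_0\ge n^{1/2}$.

\emph{Step 3: the empirical gradient covariance.} Let
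$\tau=\lambda/\gamma=N/m\ge1/m$. Functions in $\cH$ have H\"older continuous
gradients, with some exponent $\beta>0$. Averaging over $B(z,r)$ with
$r=m^{-1/(\delta+2\beta)}$ gives, for $z\in K$,
\[
|\nabla u(z)|^2\lesssim r^{-\delta}\|\nabla u\|_\rho^2+r^{2\beta}\|u\|_\cH^2
\le m^{\delta/(\delta+2\beta)}\langle u,(\Sigma_D+\tau)u\rangle .
\]
Hence the independent positive operators
\[
W_j=(\Sigma_D+\tau)^{-1/2}
\Big(\sum_{i=1}^d\partial_i\phi(z_j)\otimes\partial_i\phi(z_j)\Big)
(\Sigma_D+\tau)^{-1/2}
\]
satisfy $\|\E W_j\|\le1$ and $\Tr W_j\le\kappa$, with
$1\le\kappa\lesssim m^{\delta/(\delta+2\beta)}$. For such operators, Bernstein's
inequality with intrinsic dimension (\cite{minsker}, \cite[Chapter~7]{tropp})
gives
\[
\mathbb P\Big(\Big\|\frac1m\sum_jW_j-\E W_1\Big\|>\frac12\Big)
\le C\kappa e^{-cm/\kappa}
\]
with absolute constants $C,c>0$. The right side is $O(m^{-2})=O(1/n)$. The trace
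in~\eqref{eq:loo} is always $O(1/\lambda)=O(n)$, so this event contributes
$O(1/n)$ to the risk. Outside it,
$\widehat\Sigma_D+\tau\succeq(\Sigma_D+\tau)/2$.

\emph{Step 4: the rate.} On the latter event, Corollary~\ref{cor:cap} bounds the
trace by a constant times $1+(nm^{-\theta}N^{\theta-1})^{\delta/b}$.
By~\eqref{eq:rate}, $nm^{-\theta}\le N^{A/\delta}$. Since
$A=b+\delta(1-\theta)$, the trace is $O(N)$, and the risk is $O(\lambda)$.
\end{proof}

\subsection{Lower bounds}\label{app:lower}

We use Assouad's lemma~\cite[Section~2.7]{tsybakov} in the following form.
Suppose that $\psi_1,\dots,\psi_J$ have disjoint supports, that every sum
$\sum_i\epsilon_i\psi_i$ with $\epsilon_i\in\{0,1\}$ has norm $O(1)$ in $\cH$,
and that
\begin{equation}\label{eq:assouad}
n\|\psi_i\|_\rho^2\asymp1,\qquad m\|\nabla\psi_i\|_\rho^2\lesssim1 .
\end{equation}
Then the minimax risk for this $\rho$ is $\gtrsim J/n$. Indeed, after
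multiplication by a small constant $c$ the sums lie in the unit ball. Changing
one $\epsilon_i$ then gives a Kullback--Leibler divergence
$\frac{c^2}2(n\|\psi_i\|_\rho^2+m\|\nabla\psi_i\|_\rho^2)\le1$. In particular, a
single function equal to $n^{-1/2}$ near $K$ gives the lower bound $1/n$ for
every $m$.

\emph{Step 1: extending functions from a snowflake.} For every integer
$k>\delta$ there is a $\delta$-snowflake in $\R^k$~\cite[Section~4]{assouad}. In
this step $\Gamma$ is any $\delta$-snowflake in a coordinate subspace
$\R^k\subset\R^d$, and constants may depend on $\Gamma$. Its $O(r)$-neighborhood
in $\R^d$ has volume $O(r^{d-\delta})$. So, by interpolation between integer
orders, a function $f$ supported there satisfies
\begin{equation}\label{eq:atom}
\|f\|_\cH\lesssim ar^{-\sigma}\quad\text{if}\quad
|\partial^\alpha f|\lesssim ar^{-|\alpha|}\ \text{ for }|\alpha|\le\lceil s\rceil .
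\end{equation}

Let $C_2$ be a large constant. Choose smooth cutoffs $\chi_r$ that equal $1$
within distance $C_2r$ of the curve, vanish beyond distance $2C_2r$, and satisfy
$|\partial^\alpha\chi_r|\lesssim r^{-|\alpha|}$. Fix $\Psi\in C_c^\infty(\R^k)$
with $\Psi\ge0$ and $\Psi=1$ on $B(0,3C_2)$. Let $\ell$ and $q$ be smaller than a
suitable constant, with $q$ a power of $1/2$, and let $h=\ell q$. Let
$g:[0,1]\to[0,1]$ have Lipschitz constant $O(\ell^{-\delta})$. For
$r\in\{h,2h,4h,\dots,\ell\}$, define
\[
g_r(x)=\frac{\int_0^1g(v)\,\Psi((x-\Gamma(v))/r)\,dv}
{\int_0^1\Psi((x-\Gamma(v))/r)\,dv},
\]
which we regard as a function of the first $k$ coordinates of $\R^d$. Within
distance $2C_2r$ of $\Gamma(v_0)$, the denominator is $\asymp r^\delta$, and only
parameters with $|v-v_0|\lesssim r^\delta$ contribute. There we have
\begin{equation}\label{eq:gr}
|\partial^\alpha(g_r-g(v_0))|\lesssim(r/\ell)^\delta r^{-|\alpha|}.
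\end{equation}
Set $Eg=\chi_\ell g_\ell+\sum_{h\le r<\ell}\chi_r(g_r-g_{2r})$. Then $Eg=g_h$
within distance $C_2h$ of the curve. By~\eqref{eq:atom} and~\eqref{eq:gr},
\begin{equation}\label{eq:ext}
\|Eg\|_\cH\lesssim\sum_{h\le r\le\ell}(r/\ell)^\delta r^{-\sigma}\lesssim
\begin{cases}
\ell^{-\sigma},&\sigma<\delta,\\
q^\delta h^{-\sigma},&\sigma>\delta .
\end{cases}
\end{equation}

Take $J\asymp\ell^{-\delta}$ tent functions $g^1,\dots,g^J$ of height $1$, on
intervals of length $\ell^\delta$ centered at points $v_i$. Both $Eg^i$ and
$\chi_hg^i_h$ are supported in a closed ball $B_i$ of radius $\asymp\ell$
around $\Gamma(v_i)$. We space the $v_i$ by a large multiple of $\ell^\delta$,
so that the doubled balls $2B_i$ are disjoint.

\emph{Step 2: the case $\sigma<\delta$.} Let $\rho$ be the natural measure of
$\Gamma$, and let $\psi_i=\ell^\sigma Eg^i$. The sums have bounded norm
by~\eqref{eq:ext}. By~\eqref{eq:gr},
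\[
\|\psi_i\|_\rho^2\asymp\ell^{2\sigma+\delta},\qquad
\|\nabla\psi_i\|_\rho^2\lesssim\ell^{2\sigma+\delta-2}q^{2\delta-2}.
\]
Here $\delta>1$. So~\eqref{eq:assouad} holds with
$\ell\asymp n^{-1/(2\sigma+\delta)}$ and $q$ small enough in terms of $m$. The
risk is $\gtrsim\ell^{-\delta}/n\asymp\cR(n,m)$.

From now on $\sigma>\delta$. We take $k=d-2$, write the points of $\R^d$ as
$(x,y,z)\in\R^k\times\R\times\R$, and define $w=\ell q^{\sigma/3}\le h$ and
$t^\theta=q^{2(\sigma-\delta)}$ as in~\eqref{eq:scales}.

\emph{Step 3: a model in three variables.} Let $\varphi:\R\to\R$ be smooth and
odd, with $\varphi(\omega+1)=\varphi(\omega)+\pi$ and $\varphi=\pi/2$ near
$\omega=1/2$. Put $Z=\cos\varphi$, and let $Y$ be the $1$-periodic function that
equals $\sin\varphi$ on $[-1/2,1/2)$. Thus $Y=\pm\sin\varphi$ everywhere. It
jumps only at half-integers, near which $Z$ vanishes. Therefore
\[
G=2YZ,\qquad F(\omega)=-\int_0^\omega G'Z
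\]
are smooth, and they vanish at $0$. The function $G$ is $2$-periodic and $F'$ is
$1$-periodic. Integrating by parts and using $ZZ'=-YY'$,
\[
F(\tfrac12)-F(-\tfrac12)=\int_{-1/2}^{1/2}2YZZ'=-\int_{-1/2}^{1/2}2Y^2Y'=-\tfrac43 .
\]
So $F_0(\omega)=F(\omega)+\frac43\omega$ is periodic. Define
\[
P(\mathsf y,\mathsf z)=\mathsf y(1-\mathsf z^2)-\tfrac13\mathsf y^3,\qquad
U(\omega,\mathsf y,\mathsf z)=P(\mathsf y,\mathsf z)+F(\omega)+G(\omega)\mathsf z .
\]
Its gradient is
$\nabla U=\big(G'(\omega)(\mathsf z-Z(\omega)),\ 1-\mathsf y^2-\mathsf z^2,\
G(\omega)-2\mathsf y\mathsf z\big)$. Consequently
\begin{equation}\label{eq:model}
\nabla U(\omega,Y,Z)=0,\qquad \nabla U(\omega,-Y,Z)=(0,0,4YZ),\qquad
U(\omega,\pm Y,Z)=-\tfrac43\omega+O(1),
\end{equation}
where $Y$ and $Z$ are evaluated at $\omega$. Note also that $P$ and $\nabla P$
vanish at $(0,1)$.

\emph{Step 4: the functions.} Let $\omega_i=q^{-\delta}g^i_h$.
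By~\eqref{eq:gr}, $|\partial^\alpha\omega_i|\lesssim h^{-|\alpha|}$ for
$\alpha\ne0$ on the support of $\chi_h$. Let $\zeta_i$ be a cutoff at scale
$\ell$ that equals $1$ near $B_i$ and is supported in $2B_i$. Set
\[
\psi_i=h^\sigma\Big[\zeta_i\,P\Big(\frac yw,\frac zh\Big)
-\frac43q^{-\delta}Eg^i
+\chi_h\Big(F_0(\omega_i)+G(\omega_i)\frac zh\Big)\Big].
\]
This function is supported in $2B_i$. We bound the norm of
$\sum_i\epsilon_i\psi_i$ term by term. Since $(w/\ell)^3=q^\sigma$,
\[
h^\sigma P\Big(\frac yw,\frac zh\Big)=\ell^\sigma\Big[
\frac y\ell\Big(\frac{w^2}{\ell^2}-\frac{w^2}{h^2}\frac{z^2}{\ell^2}\Big)
-\frac{y^3}{3\ell^3}\Big].
\]
The bracket is a polynomial in $(y/\ell,z/\ell)$ with bounded coefficients. So
the first terms contribute $O(1)$, by~\eqref{eq:atom} with $r=\ell$. The second
terms contribute $O(1)$ by~\eqref{eq:ext}. The third terms contribute $O(1)$
by~\eqref{eq:atom} with $r=h$, because $F_0$ and $G$ are smooth and periodic.

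\emph{Step 5: the distribution.} Let $\Gamma_h$ be the piecewise linear
interpolation of $\Gamma$ on a uniform grid of mesh $\asymp h^\delta$. It stays
within $O(h)$ of $\Gamma$ and has Lipschitz constant $O(h^{1-\delta})$. With
$\omega(v)=\sum_i\omega_i(\Gamma_h(v))$, define
\begin{align*}
X_\pm(v)&=\big(\Gamma_h(v),\ \pm w\sin\varphi(\omega(v)),\ hZ(\omega(v))\big),\\
X(v)&=\big(\Gamma_h(v),\ wY(\omega(v)),\ hZ(\omega(v))\big).
\end{align*}
For $C_2$ large, these points are within distance $C_2h/2$ of $\Gamma(v)$. The
curves $X_\pm$ are continuous, and $X(v)\in\{X_+(v),X_-(v)\}$. Let $\rho$ be the
probability measure proportional to
\[
X_*(dv)+(w/h)^{\delta-1}\big((X_+)_*(dv)+(X_-)_*(dv)\big),
\]
a measure whose total mass lies in $[1,3]$.

We check Assumption~\ref{as:geo}. The support is the union of the two curves
$X_\pm$. It has diameter $\asymp1$, and it is connected because the curves meet
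where $\omega(v)=0$. Both curves have Lipschitz constant $O(h^{1-\delta})$. So a
ball of radius $r\le4w$ centered on the support has mass
$\gtrsim(w/h)^{\delta-1}rh^{\delta-1}\gtrsim r^\delta$. Both curves also satisfy
$|X_\pm(v)-X_\pm(v')|\lesssim|v-v'|^{1/\delta}$. This follows from the Lipschitz
bound when $|v-v'|\le h^\delta$, and by comparison with $\Gamma$ otherwise. As
$|X_+-X_-|\le2w$, a ball of radius $r\in(4w,1]$ centered on the support contains
$X(v')$ for a set of $v'$ of measure $\gtrsim r^\delta$. The assumption thus
holds with a constant $c_0$ independent of $\ell$ and $q$.

\emph{Step 6: the two norms.} Near a point of the support that lies in $B_i$, we
have $\psi_i=h^\sigma U(\omega_i(x),y/w,z/h)$, and $\omega(v)=\omega_i(x)$ at
this point. A point of the support in $2B_i\setminus B_i$ has $\omega(v)=0$ and
$(y/w,z/h)=(0,1)$, so $\psi_i$ and $\nabla\psi_i$ vanish there.
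By~\eqref{eq:model} and~\eqref{eq:gr}, for all $v$,
\[
\nabla\psi_i(X(v))=0,\qquad|\nabla\psi_i(X_\pm(v))|\lesssim h^{\sigma-1},\qquad
\psi_i(X_\pm(v))=-\tfrac43h^\sigma q^{-\delta}\big(g^i(v)+O(q^\delta)\big).
\]
The parameters $v$ with $X_\pm(v)\in B_i$ have measure $O(\ell^\delta)$. Hence
\begin{equation}\label{eq:norms}
\begin{aligned}
\|\psi_i\|_\rho^2&\asymp\ell^\delta h^{2\sigma}q^{-2\delta}
=\ell^{2\sigma+\delta}t^\theta,\\
\|\nabla\psi_i\|_\rho^2&\lesssim\ell^\delta(w/h)^{\delta-1}h^{2\sigma-2}
=\ell^{2\sigma+\delta-2}t .
\end{aligned}
\end{equation}
The last equality uses
$2\sigma-2+(\delta-1)(\sigma/3-1)=2(\sigma-\delta)/\theta$.

\emph{Conclusion.} For $m_0\le m\le\mc$, the numbers
\[
\ell_*=(m^\theta/n)^{1/A},\qquad t_*=(m\ell_*^{2\sigma+\delta-2})^{-1}
\]
are at most $1$, and $n\ell_*^{2\sigma+\delta}t_*^\theta=1$. Choose admissible
$\ell$ and $q$ with $\ell\asymp\ell_*$ and $t\asymp t_*$. Then~\eqref{eq:norms}
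gives~\eqref{eq:assouad}, and the risk is $\gtrsim\ell_*^{-\delta}/n=\cR(n,m)$.
For $m<m_0$, the construction made for $m_0$ still satisfies~\eqref{eq:assouad}.
For $m>\mc$ we use the bound $1/n$.

Finally, fix $\ell$ so small that $\rho(B_1)\le1/2$, and let $q\to0$. Then
$\Var_\rho(\psi_1)\gtrsim t^\theta$, while $\|\nabla\psi_1\|_\rho^2\lesssim t$
and $\|\psi_1\|_\cH\lesssim1$. This rules out any exponent
$\theta'\in(\theta,1]$ in Theorem~\ref{thm:ps}(i), and completes the proof of
Theorem~\ref{thm:lower}. \qed

\section{Examples}

\begin{proof}[Proof of Proposition~\ref{prop:koch}]
\emph{Step 1: upper bounds.} Let $Q$ be a grid cube of side $h$ and
$x\in K\cap Q$. Apply~\eqref{eq:nonflat} on $B(x,h)$ to the components of
$\nabla p_{Q^*}$. With~\eqref{eq:bh}, the mass bound and the equivalence of norms
on polynomials, this gives
\[
\sup_{Q^*}|\nabla u|\lesssim h^{-\delta/2}\eta_Q+h^{\nu-1}|u|_{Q^*}.
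\]
So Lemma~\ref{lem:clusters} holds with $w=h$, one cluster per cube, and
$N_Q(u)=h^\nu|u|_{Q^*}+h^{1-\delta/2}\eta_Q$. Steps~1 and~2 of
Section~\ref{app:global} then give~\eqref{eq:sum} with $w=h$ and without the
third derivatives, that is,
\[
\|u\|_\rho^2\lesssim\ell^{2\sigma}q^{2(\sigma-\delta)}\|u\|_\cH^2
+\ell^2q^{-2(\delta-1)}\|\nabla u\|_\rho^2 .
\]
With $t=q^{2\sigma-2}$, this is~\eqref{eq:ps} for $\theta_0$, and part (i)
follows as before. Section~\ref{app:upper} applies unchanged, because
$b=2\delta$ and its other steps need only $\nu>1$.

\emph{Step 2: snowflakes are non-flat when $\delta>d-1$.} The natural measure
satisfies $\rho(B(x,r))\asymp r^\delta$ for $x\in K$ and $r\le1$. Suppose
that~\eqref{eq:nonflat} fails. Rescale a sequence of violating balls to the unit
ball, normalize the measures and the polynomials, and pass to a convergent
subsequence. We obtain a probability measure $\mu$ with
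$\mu(B(y,r))\lesssim r^\delta$ for all $y$ and $r$, carried by the zero set of a
nonzero polynomial. This is impossible, since that set has dimension at most
$d-1<\delta$.

\emph{Step 3: lower bound.} Use Step~1 of Section~\ref{app:lower} with $k=d$, and
put $\psi_i=h^\sigma q^{-\delta}Eg^i$. The sums have bounded norm
by~\eqref{eq:ext}. By~\eqref{eq:gr}, with $t=q^{2\sigma-2}$,
\[
\|\psi_i\|_\rho^2\asymp\ell^{2\sigma+\delta}t^{\theta_0},\qquad
\|\nabla\psi_i\|_\rho^2\lesssim\ell^{2\sigma+\delta-2}t .
\]
This is~\eqref{eq:norms} with $\theta_0$ in place of $\theta$, and the same
choice of $\ell$ and $t$ gives the lower bound.
\end{proof}

\end{document}
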